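# On the Exceptional Arcs of a Random Linear Homotopy: Hardness in Bounded Degree.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A segment joining two random systems of $n$ complex polynomial equations lifts to exponentially many arcs of solutions, and a randomly chosen arc can be followed in average polynomial time. We ask whether each arc can. For Gaussian systems with degrees between 2 and a fixed bound, the answer is negative unless PSPACE = BPP: no polynomial time algorithm computes the end of every prescribed arc, to $n^2$ digits, on a fraction of the segments that stays bounded away from zero. For the same degrees, any nonsingular start system and a Gaussian target, we also prove unconditionally that, with probability tending to one, some arc needs at least $2^{n^{1/14}}$ convergent power series with real centers to cover it. Both results come from planting a small quadratic system inside a Gaussian one while changing its law by $o(1)$ in total variation.

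## 1 Introduction

The average analysis of linear homotopy, begun by Shub and Smale [SS94] and turned into a uniform algorithm by Beltrán and Pardo [BP08], rests on one picture. Over a random great circle of systems lie as many arcs of solutions as the Bézout number, and few of them are badly conditioned [BP08, Props. 10 and 17]. A random initial pair from a questor set avoids those few. This paper studies the arcs that it avoids.

Let $H_l$ be the space of forms of degree $l$ in $X_0,\dots,X_n$, and let $\mathcal H_{(d)}:=\prod_{i=1}^nH_{d_i}$, of dimension $N+1$. **Throughout, $d\ge2$ is fixed, $2\le d_i\le d$ for all $i$, and $n\to\infty$.** Thus $N$ is polynomial in $n$, whereas $\mathcal D:=\prod d_i$ is exponential. A system is *Gaussian* if its density is proportional to $e^{-\|f\|^2}$, for the unitarily invariant Bombieri–Weyl norm.

Let $\Sigma$ be the set of systems with a singular zero. If $g\notin\Sigma$, then for almost every $f$ the segment $f_t:=(1-t)g+tf$, $t\in[0,1]$, misses $\Sigma$. Its zeros then form $\mathcal D$ disjoint *arcs* $t\mapsto(f_t,\zeta_t)$, with $\zeta_t\in\mathbb P_n(\mathbb C)$.

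Our main result reads informally as follows. Theorem 3 in Section 1.2 is the precise statement.

**Theorem 1** *Unless* PSPACE = BPP, *no polynomial time algorithm computes the end of every prescribed arc on a fraction of the Gaussian segments that stays bounded away from zero.*

This answers the following question.

**Problem 1** *Over a typical segment, can each one of the $\mathcal D$ arcs be followed in polynomial time, by some method?*

### 1.1 Earlier Work and the Main Obstacle

**Typical Arcs.** Smale's 17th Problem asks for one zero. Its solutions [BP08, BP11, BC11, Lai17, Lai20] are free to choose the path. For Gaussian $g,f$ and a uniformly chosen arc, the expected number of Newton steps is $O(d^{3/2}nN)$ [BP11], and the second moment is also polynomial (see [BS12, Thm. 16]). These estimates give only exponential bounds for the worst arc.

Bad conditioning alone does not settle Problem 1. An exponential condition number calls for just $O(n)$ digits, and power series pass an isolated branch point at distance $2^{-n}$ in $O(n)$ steps. One could therefore suspect that the exceptional arcs are exceptional only for Newton's method.

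**Hard Homotopies.** Goldberg, Papadimitriou and Savani [GPS13] proved that real homotopy methods for Brouwer fixed points and Nash equilibria are PSPACE-complete in the worst case. Reductions from worst case to average case are known within PSPACE [TV07], for problems built for that purpose. For random polynomial equations, Montanari and Subag [MS26] prove hardness against the restricted class of Lipschitz algorithms. We know of no earlier hardness result, against all efficient algorithms, for continuation between Gaussian systems. The obstacle is that we may not choose the systems. The whole hard instance must be encoded in the choice of a zero.

**Local Models.** In fixed dimension and large degree, random zero sets contain small copies of prescribed configurations, by the barrier method of [NS09, GW14, Gay19]. We prove a statement of this kind in fixed degree and large dimension, for a configuration whose size grows like a power of $n$. We also need to know where the copy is. So we plant it, and compare the planted and the original laws, as is done for random constraint satisfaction problems [AC08]. The comparison is a second moment argument (see [Sub23] for second moments of zero sets in large dimension). To sample the location we use the linear algebra device of [BP08, BP11].

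### 1.2 An answer to Problem 1.

We write *w.h.p.* for "with probability $1-o(1)$". In complexity statements, the degree list is assumed computable in time polynomial in $n$. Algorithms are Turing machines, possibly randomized, that may read any binary digit of the coefficients.

**Definition 2** *A tracker is an algorithm that receives $g,f$ and a point $z$, and returns a point. It is correct on an arc of the segment from $g$ to $f$ if, for every $z$ with $2n^2$ digits per coordinate and within distance $2^{-n^2}$ of $\zeta_0$, its output is within $2^{-n^2}$ of $\zeta_1$ with probability at least $2/3$. It is complete on $(g,f)$ if it is correct on all $\mathcal D$ arcs.*

A tracker handles one arc at a time, and it need not follow that arc in any sense.

**Theorem 3 (Main Result)** *Let $g,f\in\mathcal H_{(d)}$ be independent Gaussian systems, with $2\le d_i\le d$. Suppose there are $\delta>0$ and a polynomial time tracker which, for all large $n$, is complete on $(g,f)$ with probability at least $\delta$. Then* PSPACE = BPP.

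The bounds of [BP08, BP11] give failure probability $\varepsilon$ at a cost polynomial in $\varepsilon^{-1}$. A method that must finish the arc it was given cannot replace this by a power of $\log\varepsilon^{-1}$.

**Corollary 4** *Unless* PSPACE = BPP, *no tracker, given also $\varepsilon$, runs in time polynomial in $n$ and $\log\varepsilon^{-1}$ and is correct with probability $1-\varepsilon$ on a uniformly chosen arc of a Gaussian segment.*

Indeed, with $\varepsilon=1/(2\mathcal D)$ it would be complete with probability at least $1/2$.

In practice the start system is fixed, for instance $g_i=X_i^{d_i}-X_0^{d_i}$, and only the target is random. The next result covers this situation. Here AM denotes the class of languages with two-message Arthur–Merlin protocols.

**Theorem 5** *For each $n$, let $g\notin\Sigma$ have coefficients in $\mathbb Q[i]$ computable in time polynomial in $n$, and number its zeros in any way. Suppose that a polynomial time algorithm has the following property for all large $n$. With probability at least $9/10$ over a Gaussian $f$, for every $j\le\mathcal D$, it computes from $(f,j)$ the end of the $j$-th arc within $2^{-n^2}$ (with bounded error, if it is randomized). Then* PSPACE = AM, *and the polynomial hierarchy collapses.*

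For power series methods no complexity assumption is needed.

**Definition 6** *The disc number of an arc is the least number of open discs with real centers that cover $[0,1]$, such that on each of them $t\mapsto\zeta_t$ extends to a holomorphic map into $\mathbb P_n(\mathbb C)$.*

This bounds from below the number of steps of any method that advances by summing convergent Taylor series at real values of $t$, whatever its order and precision.

**Theorem 7** *Let $g\notin\Sigma$ be arbitrary and let $f$ be Gaussian. W.h.p., uniformly in $g$, some arc of the segment from $g$ to $f$ has disc number at least $2^{n^{1/14}}$.*

All these statements come from one structural fact.

**Definition 8** *A model of size $(k,R)$ is a polynomial map $G:\mathbb C^k\to\mathbb C^k$ of degree at most two, with coefficients of modulus at most $R$. Its regular part is*

$$\Gamma:=\{(s,y)\in\mathbb C\times\mathbb C^k:\ G(y)=se_1,\ |s|\le2,\ \|y\|\le R,\ \|DG(y)^{-1}\|\le R\}.$$

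*A system $f$ contains $G$ in the direction $g$ if there is a continuous map $\iota:\Gamma\to\mathbb P_n(\mathbb C)$ such that $\iota(s,y)$ is a simple zero of $f+sg$, and $\iota(s,\cdot)$ is injective for each $s$.*

**Theorem 9** *There is an integer $C=C(d)>d$ with the following property. Let $G$ be a model of size $(k,R)$ and let $g\notin\Sigma$, where*

$$R\ge\max\{n,2^k\},\qquad k^3\log R\le n^{3/10},\qquad R^{-2C}\le\|g\|\le R^{-C}.\tag{1}$$

*Then there is a law $\mathbf P_{G,g}$ on $\mathcal H_{(d)}$, at total variation distance $o(1)$ from the Gaussian law, under which $f$ contains $G$ in the direction $g$ w.h.p. In particular, so does a Gaussian $f$. The terms $o(1)$ depend only on $n$ and $d$.*

The condition on $\|g\|$ is only a normalization, since positive scaling of $g$ reparametrizes the segment. Our results concern the matching between the zeros of $g$ and those of $f$. They do not say that finding some zero of $f$ is hard. The exponents have not been optimized.

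Section 2 collects tools, and Section 3 builds the models. Theorem 9 is proved in Section 4 and Theorem 7 in Section 5. Section 6 passes to Turing machines and proves Theorems 3 and 5.

## 2 Notation and Tools

Implied constants depend only on $d$, unless stated otherwise. We write $A^+$ for the Moore–Penrose inverse of $A$, and $\pi_O$ for the orthogonal projection onto a subspace $O$.

### 2.1 Gaussian forms.

Let $\psi\in H_l$ be Gaussian, so that $\mathbb E\,\psi(x)\overline{\psi(y)}=\langle x,y\rangle^l$. For a unit vector $\zeta$ we have

$$\psi(c\zeta+v)=\sum_{j=0}^l\binom lj^{1/2}c^{\,l-j}\psi_{[j]}(v),\qquad v\in\zeta^\perp,\tag{2}$$

where the $\psi_{[j]}$ are independent Gaussian forms of degree $j$ on $\zeta^\perp$. Differentiating the covariance gives, with $\omega:=\langle\zeta,\xi\rangle$,

$$\mathbb E\,\big(D\psi(\zeta)a\big)\overline{\big(D\psi(\xi)b\big)}=l\omega^{l-1}\langle a,b\rangle+l(l-1)\omega^{l-2}\langle a,\xi\rangle\langle\zeta,b\rangle.\tag{3}$$

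We use three known facts.

**(F1)** *Hypercontractivity* [Nel73], [Jan97, Thm. 5.1]. Let $T,T'$ be spaces of linear functionals of a standard Gaussian vector. Suppose $|\langle F,F'\rangle|\le r\|F\|\|F'\|$ for all $F\in T$ and $F'\in T'$, with $r\le1$. If $w\ge0$ depends only on the functionals in $T$, and $w'\ge0$ only on those in $T'$, then $\mathbb E\,ww'\le\|w\|_{L^{1+r}}\|w'\|_{L^{1+r}}$.

**(F2)** *Small values* [CW01]. For a fixed nonzero $\psi\in H_l$, $l\le d$, and a standard Gaussian vector $X$, the probability that $|\psi(X)|^2\le\epsilon\,\mathbb E|\psi(X)|^2$ is $O(\epsilon^{1/(2l)})$. Now $\mathbb E|\psi(X)|^2=l!\,\|\psi\|^2$, and $\|X\|^2\le2n$ w.h.p. Taking $\epsilon=1/n$, a uniform unit vector $\zeta$ satisfies $|\psi(\zeta)|\ge n^{-d}\|\psi\|$ w.h.p.

**(F3)** *Separation.* The expected number of zeros of a Gaussian system with condition number $\mu_{\rm norm}>\epsilon^{-1}$ is at most $n^3(n+1)N^2\mathcal D\epsilon^4$ ([SS93], [BP08, Thm. 15]). Newton's method converges to a zero from every point within $0.17\,d^{-3/2}/\mu_{\rm norm}$ of it [BS12, Thm. 8]. Taking $\epsilon=1/\mathcal D$, w.h.p. distinct zeros are at distance at least $2^{-O(n)}$.

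### 2.2 A perturbation lemma.

**Lemma 10** *Let $P,\widetilde P$ be holomorphic maps from the unit ball around $y_0\in\mathbb C^r$ to $\mathbb C^r$, and let $B\ge1$. Assume $P(y_0)=0$ and $\|DP(y_0)^{-1}\|\le B$. Assume also that $\|D^2P\|\le B$ and $\|\widetilde P-P\|\le\epsilon\le1/(16B^3)$ on the ball. Then $\widetilde P$ has exactly one zero $y$ within $1/(4B^2)$ of $y_0$. It satisfies $\|y-y_0\|\le2B\epsilon$ and $\|D\widetilde P(y)^{-1}\|\le2B$, and it varies continuously with the data.*

Proof.– Put $\varrho:=1/(4B^2)$. By Cauchy's estimate, on the ball of radius $\varrho$ the map $y\mapsto y-DP(y_0)^{-1}\widetilde P(y)$ has derivative of norm at most $B(B\varrho+2\epsilon)\le1/2$. It moves $y_0$ by at most $B\epsilon\le\varrho/4$. The contraction principle gives all the claims. ■

## 3 Quadratic Models.

### 3.1 A clock.

The *clock of length $L$* has variables $\sigma,z_0,\dots,z_L$ and components

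$$\sigma,\qquad(1-i\sigma)z_0-(1+i\sigma),\qquad z_j-z_{j-1}^2\quad(1\le j\le L).$$

The equation $G=se_1$ gives $\sigma=s$ and $z_j=\exp(2^{j+1}i\arctan s)$. As $s$ runs through $[0,1]$, the last variable makes $2^{L-2}$ turns around the unit circle.

### 3.2 Reversible circuits.

A *gate* flips one bit if each of at most two other bits, its controls, equals 1. A *circuit* is a sequence of gates, and defines a permutation of bit strings. The next lemma combines standard ideas from [Ben73, BOC92, CF91].

**Lemma 11** *From quantified Boolean formulas $\Phi_1,\dots,\Phi_J$ one can compute in polynomial time a circuit $\Pi$, an integer $L$ in unary, and an injective encoding $a$ of $\{0,1\}^J$ by strings, such that $\Pi^{2^L}a(0)=a(\epsilon^*)$. Here $\epsilon^*$ is the vector of truth values.*

Proof.– Both AND and OR are NAND trees of depth two. So each formula is the value of a complete binary NAND tree, of a common depth $q$, whose leaves are computable in polynomial time.

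Give each formula three bits $r_1,r_2,r_3$, and let $I_{ij}(u)$ be the instruction $r_i\leftarrow r_i\oplus ur_j$. If $\{i,j,h\}=\{1,2,3\}$, the sequence

$$I_{ih}(u),\ I_{hj}(v),\ I_{ih}(u),\ I_{hj}(v),\ I_{ij}(1)$$

performs $I_{ij}(1\oplus uv)$. Apply this recursively, padding with idle instructions to eight blocks of equal length. We obtain a program of length $8^q$ that performs $I_{12}(\text{value of the formula})$. Its $c$-th instruction is computable in polynomial time from the octal digits of $c$.

Let $\Pi$ execute the $c$-th instruction of each program and then increase the counter $c$ modulo $8^q$. By computing and uncomputing, this takes polynomially many gates, with auxiliary bits that start and end at zero. Take $L:=3q$. In $a(\epsilon)$, the counter and the auxiliary bits are zero, and the $j$-th triple is $(\epsilon_j,1,0)$. ■

**Proposition 12** *From a circuit $\Pi$ and an integer $L$ in unary one can compute in polynomial time a model $G$ over $\mathbb Q[i]$, with $k$ and $\log R$ polynomially bounded, with the following property. To each string $a$ correspond points $(0,y^0(a))$ and $(1,y^1(a))$ of $\Gamma$, with coordinates in $\mathbb Q[i]$ computable in polynomial time, and distinct for distinct strings. A continuous curve $(s,y(s))\in\Gamma$, $s\in[0,1]$, joins $y^0(a)$ to $y^1(\Pi^{2^L}a)$.*

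Proof.– Let $\Pi$ have $S$ gates on $r$ bits. Represent the bits $0,1$ by the signs $1,-1$. For the $j$-th gate, let $c_j$ be its target and let $\chi_j(v)$ be the product of $(1-v_i)/2$ over its controls $i$. Let $\beta_j$ be the function of period one that equals $e^{2\pi iS\theta}-1$ on $[(j-1)/S,j/S]$ and vanishes on the rest of $[0,1]$. Consider the system

$$P_\theta(v)_c:=v_c^2-1-\sum_{j:\,c_j=c}\beta_j(\theta)\chi_j(v),\qquad1\le c\le r.$$

Follow a zero that starts at a sign vector. During the $j$-th interval, all coordinates other than $v_{c_j}$ stay fixed. The coordinate $v_{c_j}$ makes half a turn if $\chi_j=1$, and stays fixed if $\chi_j=0$. Thus one period applies $\Pi$.

Along this curve, $DP_\theta$ is a diagonal matrix with entries of modulus 2, plus at most two entries of modulus at most 1 in a single row. Hence $\|DP_\theta^{-1}\|\le(2-\sqrt2)^{-1}<3$. Also $\|D^2P_\theta\|\le3$.

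Each $\beta_j$ is $2\pi S$-Lipschitz. Take a Fejér mean of degree $O(S^3)$, round its coefficients and adjust its constant term. This gives a Laurent polynomial $\widetilde\beta_j$ over $\mathbb Q[i]$ with

$$\widetilde\beta_j(1)=0,\qquad|\widetilde\beta_j(e^{2\pi i\theta})-\beta_j(\theta)|\le10^{-4}/S.$$

Let $\widetilde P_\theta$ be the resulting system. Lemma 10, with $B=3$, provides a continuous curve of its zeros, along which $\|D\widetilde P_\theta^{-1}\|\le6$. At integer values of $\theta$ the two systems agree, and so do the two curves.

Now take a clock of length $L+2$ and let its last variable play the role of $e^{2\pi i\theta}$. Introduce variables for its powers through the equations

$$p_1=z_{L+2},\qquad p_1p_{-1}=1,\qquad p_{\pm(j+1)}=p_{\pm1}p_{\pm j},$$

and introduce variables $u_j=\chi_j(v)$. Then $\widetilde P$ becomes quadratic, and all these equations together define $G$. At $s=0$ and $s=1$, all coordinates lie in $\{0,\pm1,i\}$.

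Along the curve, all coordinates and all entries of $DG$ are polynomially bounded. The matrix $DG$ is block triangular. The block of the clock and the powers is triangular, with diagonal entries of modulus at least one. The block of $(u,v)$ has determinant $\pm\det D\widetilde P_\theta$, of modulus at least $6^{-r}$. By Cramer's rule, $\log\|DG^{-1}\|$ is polynomially bounded. ■

## 4 Planting a Model.

In this section we prove Theorem 9. We assume (1), which implies $k^4=O(n^{3/10})$. Permute the equations so that $\|g_1\|\ge\|g\|/n$. Put $m:=n-k$, and split

$$f=(\varphi,h),\qquad g=(g',g'')$$

into their first $k$ and last $m$ equations. We leave $h$ Gaussian. We choose a random point on its $k$-dimensional zero set, and there we prescribe the second order jet of $\varphi$ along that set.

### 4.1 From systems to frames.

Let $Y$ be the set of unit vectors at which $h$ vanishes. Almost surely $Y$ is smooth, and its volume depends only on the degrees. For $\zeta\in Y$ put

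$$A:=Dh(\zeta),\qquad M:=\Delta^{-1/2}A,\qquad K:=\ker A\cap\zeta^\perp,$$

where $\Delta:=\operatorname{diag}(d_{k+1},\dots,d_n)$. A *frame* is a uniform point $\zeta\in Y$ together with a uniform isometry $E:\mathbb C^k\to K$.

Let $W_\zeta:=(k!/n!)\det(MM^*)$, which has mean one when $M$ is a standard Gaussian $m\times n$ matrix. Let $\zeta,\xi$ be independent uniform points of $Y$. For $\Psi\geq 0$, the Kac–Rice formulas [AW09, Ch. 6] read

$$\mathbb E\,\Psi(h,\zeta)=\mathbb E_\zeta\,\mathbb E\big[\Psi\,W_\zeta\mid h(\zeta)=0\big],\tag{4}$$

$$\mathbb E\,\Psi(h,\zeta,\xi)=\mathbb E_{\zeta,\xi}\prod_{i>k}(1-x^{d_i})^{-1}\,\mathbb E\big[\Psi\,W_\zeta W_\xi\mid h(\zeta)=h(\xi)=0\big].\tag{5}$$

On the right, $\zeta$ and $\xi$ are independent and uniform on the whole sphere, and $x:=|\langle\zeta,\xi\rangle|^2$. The product in (5) is the joint density of $(h(\zeta),h(\xi))$ at zero, divided by the two marginal densities.

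**Lemma 13** *The matrix $M$ is a standard Gaussian $m\times(n+1)$ matrix, and $\zeta$ is a uniform unit vector of its kernel. Given both, the components of order $j\ge2$ of $h$ in (2) are independent Gaussian forms.*

Proof.– The weight in (4) depends only on $M$. This proves the second claim, and shows that the law of $(M,\zeta)$ does not depend on the degrees. Formula (4) also holds for linear equations, where the first claim is the definition. ■

Let $\mathcal I:=\{\alpha\in\mathbb N^k:|\alpha|=2\}\cup\{*\}$, and let $p:=\sharp\mathcal I=O(k^2)$. Define vectors $q_\alpha\in\mathbb C^m$ and $\nu_\alpha\in(\ker A)^\perp$, for $\alpha\in\mathcal I$, by

$$\tfrac12D^2h(\zeta)(Ey,Ey)=\sum_{|\alpha|=2}q_\alpha y^\alpha,\qquad q_*:=\sqrt n\,\frac{g''(\zeta)}{\|g''(\zeta)\|},\qquad\nu_\alpha:=-A^+q_\alpha.$$

For $|\alpha|=2$, the $\nu_\alpha$ describe the curvature of $Y$. The vector $\nu_*$ is the direction in which $Y$ moves when $h$ moves towards $g''$. We call the frame *regular* if:

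- **(R1)** $\|h\|\le n^d$, $\|A^+\|\le n$, and $\|q_\alpha\|\le n$ for all $\alpha$;
- **(R2)** $\|\sum_{\alpha\in\mathcal I}c_\alpha\nu_\alpha\|\ge n^{1/3}\|c\|$ for all $c\in\mathbb C^{\mathcal I}$;
- **(R3)** $|g_i(\zeta)|\ge n^{-d}\|g_i\|$ for $i=1$ and $i=n$.

**Lemma 14** *The frame is regular w.h.p.*

Proof.– By Lemma 13, the $q_\alpha$ with $|\alpha|=2$ are independent of $(M,\zeta,E)$. Their entries are independent centered Gaussians with variances in $[1,d^2]$. Also $\mathbb E\|h\|^2=O(n^{d+1})$, and the mean of an inverse Wishart matrix gives $\mathbb E\|M^+\|_F^2=m/(k+1)$. So (R1) follows from Markov's inequality. Condition (R3) follows from (F2).

The Gram matrix of $(q_\alpha)_{\alpha\in\mathcal I}$ has a diagonal mean with entries at least $n$, and each entry has variance $O(n)$. Since $p\sqrt n=o(n)$, w.h.p.

$$\Big\|\sum c_\alpha q_\alpha\Big\|\ge\tfrac12\sqrt n\,\|c\|\quad\text{for all }c.\tag{6}$$

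Let $S$ be the span of the $\Delta^{-1/2}q_\alpha$, and let $\rho$ be the norm of the restriction of $M$ to $M^{-1}(S)$. Given $\zeta$ and the $q_\alpha$, the law of $M$ is invariant under left multiplication by unitary matrices. To find the law of $\rho$, we may therefore replace $S$ by the span of the first $p$ coordinate vectors.

In that case $M^{-1}(S)$ is the kernel of the last $m-p$ rows. On it, the first $p$ rows form a standard Gaussian $p\times(p+k+1)$ matrix. Hence $\mathbb E\rho^2\le p(p+k+1)=O(n^{3/10})$, and $\rho\le n^{1/6}/(2\sqrt d)$ w.h.p. For $q$ in the span of the $q_\alpha$ we have $\|A^+q\|\ge\|q\|/(\sqrt d\,\rho)$. Together with (6), this gives (R2). ■

### 4.2 From one frame to two.

Let $O$ be the span of $\ker A$ and all the $\nu_\alpha$. It contains $\zeta$ and does not depend on $E$.

**Lemma 15** *Let $\xi$ be a second, independent uniform point of $Y$. For large $n$,*

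$$\Pr\big[\|\pi_O\xi\|^2>(d+4)n^{-2/3}\big]\le\exp(-n^{1/3}/2).$$

Proof.– For fixed unit vectors $\zeta,\xi$, let $\Pr_1$ be the law of $h$ given $h(\zeta)=0$. Let $\Pr_2$ be its law given $h(\zeta)=h(\xi)=0$.

Under $\Pr_2$, the rows of $M$ are independent centered Gaussian vectors with covariance at most the identity. Write $\det(MM^*)$ as the product of the squared distances from each row to the span of the previous ones. This gives

$$\mathbb E_2W_\zeta^4\le\prod_{j=k+1}^n\frac{j(j+1)(j+2)(j+3)}{j^4}\le(n+1)^6,$$

and the same bound holds at $\xi$. For uniform points on the sphere, $x$ has density $n(1-x)^{n-1}$. Moreover, $(1-x)^{n-1}\prod_{i>k}(1-x^{d_i})^{-1}\le(1+x)^{-m}$. By (5) and Hölder's inequality, the probability in the statement is at most

$$(n+1)^4\int_0^1(1+x)^{-m}\,P(x)^{1/2}\,dx,\tag{7}$$

where $P(x)\le 1$ is any bound for the $\Pr_2$-probability of the event at pairs with overlap $x$. Put $x_0:=n^{-2/3}$. The range $x>x_0$ contributes at most $\exp(-(1-o(1))n^{1/3})$.

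Now let $x\le x_0$, and write $\xi=c\zeta+\sqrt{1-x}\,v$ with $v\in\zeta^\perp$ a unit vector. Put $O':=O\cap\zeta^\perp$ and $x_1:=(d+3)x_0$. The event implies $\|\pi_{O'}v\|^2>x_1$.

Under $\Pr_1$, the law of $O'$ is invariant under the unitary group of $\zeta^\perp$. Indeed, this group acts on $h$ without changing the span of the $q_\alpha$. Thus $\|\pi_{O'}v\|^2$ has the law ${\rm Beta}(r,n-r)$, with $r=k+p$, and

$$\Pr\nolimits_1\big[\|\pi_{O'}v\|^2>x_1\big]\le n^r(1-x_1)^{n-r}=\exp\big(-(d+3-o(1))n^{1/3}\big).\tag{8}$$

The same bound holds for $K\subseteq O'$.

To pass to $\Pr_2$ we use Bayes' formula. Suppose that under $\Pr_1$, given some data, the $h_i(\xi)$ are independent Gaussians with variances at least $\sigma^2$. Their conditional density at zero is at most $(\pi\sigma^2)^{-m}$, and their unconditional density at zero is at least $\pi^{-m}$. So the law of the data under $\Pr_2$ has density at most $\sigma^{-2m}$ with respect to its law under $\Pr_1$. We apply this twice, reading the variance off the term of highest order in (2).

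- If the data is $M$, which determines $K$, we may take $\sigma^2=(1-x)^d$.
- If the data is $M$ and the restriction of $D^2h(\zeta)$ to $K$, which determine $O'$, we may take $\sigma^2=(1-x)^d(1-\|\pi_Kv\|^4)$. The last factor is needed only for quadratic equations.

Use the first bound on the event $\|\pi_Kv\|^2>x_1$, and the second on its complement. We have $(1-x)^{-dm}\le\exp((d+o(1))n^{1/3})$ and $(1-x_1^2)^{-m}=1+o(1)$. So (8) gives $P(x)\le\exp(-2n^{1/3})$, and (7) finishes the proof. ■

We next define the jet to be prescribed. For $\psi\in H_l$, $2\le l\le d$, let $\psi_\alpha$ be the coefficient of $y^\alpha$ in $\psi(\zeta+Ey)$. Consider the $p':=1+k+p$ functionals

$$\Lambda_\alpha\psi:=\begin{cases}\psi_\alpha&|\alpha|\le1,\\ \psi_\alpha+D\psi(\zeta)\nu_\alpha&|\alpha|=2,\\ D\psi(\zeta)\nu_*&\alpha=*.\end{cases}$$

Applying them to each equation of $\varphi$ gives a vector $\Lambda\varphi\in\mathbb C^{kp'}$. Let $T$ be the span of its coordinates, viewed as functionals of $\varphi$.

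The point of (R2) is that the curvature term dominates in $\Lambda_\alpha$. A second order jet along $Y$ is then almost a first order functional, and (3) applies.

**Lemma 16** *For a regular frame and large $n$, the covariance of $\Lambda\varphi$ for Gaussian $\varphi$ lies between $I$ and $n^6I$. Suppose also that a second regular frame, with space $T'$, is based at a point $\xi$ with $\|\pi_O\xi\|^2\le(d+4)n^{-2/3}$. Then $T,T'$ satisfy the hypothesis of (F1) with $r=O(n^{-1/3})$.*

Proof.– The equations are independent, so it suffices to treat one. Write $F=\sum c_\alpha\Lambda_\alpha$ as $F_1+F_2$, where $F_2\psi:=\sum_{|\alpha|=2}c_\alpha\psi_\alpha$. By Euler's identity, $F_1\psi=D\psi(\zeta)a$ with

$$a=\frac{c_0}l\zeta+Ec^{(1)}+\sum_{\alpha\in\mathcal I}c_\alpha\nu_\alpha\ \in\ O.$$

Here $c^{(1)}$ collects the coefficients with $|\alpha|=1$. The three summands are orthogonal. By (2), $F_1\perp F_2$. By (3),

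$$\|F_1\|^2=|c_0|^2+l\|c^{(1)}\|^2+l\Big\|\sum_{\mathcal I}c_\alpha\nu_\alpha\Big\|^2.$$

So (R1) and (R2) give $\|c\|\le\|F\|\le n^3\|c\|$, which is the first claim. They also give $\|a\|\le\|F\|$ and $\|F_2\|\le dn^{-1/3}\|F\|$.

Decompose $F'\in T'$ in the same way. Since $\zeta,a\in O$, we have $|\langle\zeta,\xi\rangle|=O(n^{-1/3})$ and $|\langle a,\xi\rangle|=O(n^{-1/3})\|a\|$. By (3), $|\langle F_1,F_1'\rangle|=O(n^{-1/3})\|F\|\|F'\|$. The terms involving $F_2$ or $F_2'$ obey the same bound. ■

### 4.3 From frames to the planted law.

Write $g=\eta^2\hat g$, with $\eta>0$ and $\|\hat g\|=R^{-3}$. By (1),

$$R^{-C}\le\eta\le R^{(3-C)/2}.$$

Let $\Theta$ be the $k\times k$ matrix with columns $-\hat g'(\zeta),R^{-3}e_2,\dots,R^{-3}e_k$. Then $\|\Theta\|\le2R^{-3}$. For a regular frame, (R3) gives $\|\Theta^{-1}\|\le R^{O(1)}$. Write $G=\sum_{|\alpha|\le2}G_\alpha y^\alpha$, and define the target $b\in\mathbb C^{kp'}$ by

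$$b_\alpha:=\eta^{2-|\alpha|}\Theta G_\alpha,\qquad b_*:=0.$$

Note that $\|b\|\le1$. The law $\mathbf P_{G,g}$ is defined by the following procedure.

- Choose a Gaussian $h$ and a frame.
- If the frame is not regular, choose a Gaussian $\varphi$.
- Otherwise, choose $\upsilon$ uniformly in the unit polydisc of $\mathbb C^{kp'}$. Then choose $\varphi$ from the Gaussian law conditioned on $\Lambda\varphi=b+\eta^3\upsilon$.

**Proposition 17** *The total variation distance between $\mathbf P_{G,g}$ and the Gaussian law is $o(1)$.*

Proof.– Given $h$ and the frame, $\varphi$ has a density $w$ with respect to the Gaussian law. For an irregular frame, $w=1$. For a regular one, $w$ is a function of $\Lambda\varphi$: it is the uniform density on a polydisc of radius $\eta^3$, divided by the Gaussian density of $\Lambda\varphi$. This polydisc lies in the ball of radius 2. By Lemma 16,

$$w\le e^4(n/\eta)^{6kp'}=:e^\lambda,\qquad\lambda=O(k^3\log R)=O(n^{3/10}).$$

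Since $\mathbb Ew=1$, it follows that $\|w\|_{L^{1+r}}\le e^{\lambda r}$.

The density $Z$ of $\mathbf P_{G,g}$ with respect to the Gaussian law is the average of $w$ over the frames of $h$. Hence $\mathbb EZ^2=\mathbb E\,ww'$, where $w'$ belongs to a second, independent frame of the same $h$. Integrate first in $\varphi$. There are three cases.

- If either frame is irregular, the integral is 1.
- If both are regular and the event of Lemma 15 fails, then Lemma 16 and (F1) bound it by $e^{2\lambda r}$, with $r=O(n^{-1/3})$.
- In the remaining case, it is at most $e^\lambda$.

Therefore

$$\mathbb EZ^2\le\exp\big(O(n^{-1/30})\big)+\exp\big(\lambda-n^{1/3}/2\big)=1+o(1),$$

and $\mathbb E|Z-1|\le(\mathbb EZ^2-1)^{1/2}=o(1)$. ■

### 4.4 From jets to zeros.

The following Lyapunov–Schmidt reduction completes the proof of Theorem 9.

**Proposition 18** *If $C$ is large enough in terms of $d$, then under $\mathbf P_{G,g}$ the system $f$ contains $G$ in the direction $g$ w.h.p.*

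Proof.– By Lemma 14 and Proposition 17, w.h.p. the frame is regular and $\|\varphi\|\le n^d$. Put $\vartheta:=\|\hat g''(\zeta)\|/\sqrt n$, so that $\vartheta q_*=\hat g''(\zeta)$. For $(y,u)\in\mathbb C^k\times\mathbb C^m$ define

$$X_s(y,u):=\zeta+\eta Ey+\eta^2\Big(\sum_{|\alpha|=2}\nu_\alpha y^\alpha+s\vartheta\nu_*+A^+u\Big).$$

Since $\zeta^\perp=K\oplus(\ker A)^\perp$, this is a biholomorphism onto the affine chart $\zeta+\zeta^\perp$.

Let $|s|\le2$, $\|y\|\le R+1$ and $\|u\|\le1$. Expand in powers of $\eta$. Below, $\approx$ denotes equality up to $\eta^3R^{O(1)}$, with an exponent independent of $C$. From $A\nu_\alpha=-q_\alpha$ we get

$$h(X_s)\approx\eta^2\big(u-s\hat g''(\zeta)\big).$$

With $Q:=D\varphi(\zeta)A^+$, the definitions of $\Lambda$ and $b$ give

$$\varphi(X_s)\approx\sum_{|\alpha|\le2}\eta^{|\alpha|}(\Lambda_\alpha\varphi)y^\alpha+\eta^2s\vartheta\,\Lambda_*\varphi+\eta^2Qu\approx\eta^2\big(\Theta G(y)+Qu\big).$$

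Finally, $sg(X_s)\approx\eta^2s\hat g(\zeta)$ and $\hat g'(\zeta)=-\Theta e_1$. Adding up,

$$\left\|\eta^{-2}\begin{pmatrix}\Theta&Q\\0&I\end{pmatrix}^{-1}(f+sg)\big(X_s(y,u)\big)-\begin{pmatrix}G(y)-se_1\\u\end{pmatrix}\right\|\le\eta R^{O(1)}.\tag{9}$$

Let $(s,y)\in\Gamma$. For $C$ large, Lemma 10 applies to the two maps in (9), at the point $(y,0)$ and with $B=2R^2$. It gives a simple zero $(\tilde y,\tilde u)$ of the first map within $R^{-4}$ of $(y,0)$, continuous in $(s,y)$. Define $\iota(s,y)$ as the projective class of $X_s(\tilde y,\tilde u)$.

It remains to check injectivity. If $(s,y)$ and $(s,y+v)$ lie in $\Gamma$ and $v\ne0$, then

$$\|v\|/R\le\|DG(y)v\|=\tfrac12\|D^2G(v,v)\|\le R^2\|v\|^2.$$

So $\|v\|\ge R^{-3}$, and the two perturbed zeros are distinct. ■

## 5 Long Arcs.

### 5.1 Proof of Theorem 7.

Let $L:=\lceil n^{1/14}\rceil+3$. Let $G$ be the clock of length $L$, with one more variable $v$ and one more component $v^2-z_L+2$. Then $k=L+3$. Use the parameter $\theta$ given by $s=\tan(2^{-L-1}\theta)$, so that $z_L=e^{i\theta}$. Let $s_j\in[0,1]$ correspond to $\theta=2\pi j$, for $0\le j\le2^{L-2}$.

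For $0<j<2^{L-2}$, the circle

$$|\theta-2\pi j+i\log2|=\log2$$

passes through $2\pi j$ and encloses exactly one zero of $e^{i\theta}-2$, which is simple. Its image in the $s$-plane is a loop $\gamma_j$ based at $s_j$, along which $v$ changes sign. On $|\theta-2\pi j|\le2\pi$, the derivative $ds/d\theta$ is constant up to a factor $1+o(1)$. Hence $\gamma_j$ lies in the disc with diameter $[s_{j-1},s_{j+1}]$.

Over $[0,1]$ and over all these loops, the coordinates are bounded by an absolute constant. The matrix $DG$ is bidiagonal, with bounded entries and with diagonal entries bounded away from zero. So all these points belong to $\Gamma$ for some $R=2^{O(k)}$ with $R\ge\max\{n,2^k\}$. Since $k^3\log R=O(n^{2/7})$, Theorem 9 applies to $G$ and $\tau g$, for a suitable $\tau>0$. Thus w.h.p. $f$ contains $G$ in the direction $\tau g$.

Choose a curve $(s,y(s))$ in $\Gamma$ over $[0,1]$. The system $f+s\tau g$ is a positive multiple of $f_t$ for $t=1/(1+s\tau)$. So the image of this curve under $\iota$ is part of one arc of the segment. Let $t_j$ correspond to $s_j$.

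Suppose that this arc extends holomorphically to a disc with real center that contains $t_{j-1}$ and $t_{j+1}$. The map $s\mapsto t$ is a real Möbius transformation with a negative pole, so that disc contains the image of $\gamma_j$. By the identity theorem, the extension consists of zeros of $f_t$.

The zeros given by $\iota$ are simple. Hence the extension agrees, all along $\gamma_j$, with the image under $\iota$ of the lift of $\gamma_j$ to $\Gamma$. The extension is single valued, whereas that lift is not closed and $\iota(s_j,\cdot)$ is injective. This is a contradiction.

Each admissible disc therefore contains at most two of the $t_j$. The disc number is at least $2^{L-3}\ge2^{n^{1/14}}$. ■

## 6 From the Planted Law to Turing Machines.

### 6.1 Two technical statements.

**Lemma 19** *In Theorem 9, assume that $G$ has coefficients in $\mathbb Q[i]$ of polynomial length. Assume that $g$ can be approximated in polynomial time, and that $\|g_i\|\ge2^{-{\rm poly}(n)}$ for all $i$. Let $B$ be polynomial in $n$, and let a list of points of $\Gamma$ over $\mathbb Q[i]$, of polynomial length, be given. Then a randomized polynomial time algorithm can be coupled with $f\sim\mathbf P_{G,g}$ so that w.h.p. it outputs:*

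- *the coefficients of $f$ and of $f+g$, truncated after $B$ binary places;*
- *the values of $\iota$ on the list, within $2^{-B}$.*

Proof.– We omit the test of regularity, which changes the law by $o(1)$. Following Lemma 13, draw a Gaussian matrix $M$. Obtain $(\zeta,E)$ by orthonormalizing the projections onto $\ker M$ of $k+1$ Gaussian vectors. The equations of $h$ are the forms $\sqrt{d_i}\,\langle X,\zeta\rangle^{d_i-1}M_iX$, where $M_i$ is the corresponding row, plus the components of order at least two at $\zeta$ of independent Gaussian forms. Finally, for a Gaussian $\varphi_0$, set

$$\varphi:=\varphi_0+\Lambda^+(b+\eta^3\upsilon-\Lambda\varphi_0).$$

This is a bounded number of matrix operations of polynomial size. W.h.p. all the quantities involved, and all the inverses taken, are bounded by $2^{{\rm poly}(n)}$. This follows from (R1), (R3) and Lemma 16; the orthonormalization involves only a square Gaussian matrix. So polynomially many digits of the underlying Gaussian and uniform variables yield any prescribed polynomial number of digits of the result, in polynomial time. The values of $\iota$ are computed by the contraction of Lemma 10, which gains one digit per iteration.

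The laws of $f$ and $f+g$ are both within $o(1)$ of the Gaussian law. Hence w.h.p. no real or imaginary part of a coefficient is within $2^{-B-n}$ of a multiple of $2^{-B}$. Approximations of that accuracy then determine the truncations. ■

The next lemma is a pruning argument in the style of Cai and Hemachandra [CH91].

**Lemma 20** *Let $\delta_0>0$. Suppose that for each fixed $J$ there is a randomized polynomial time algorithm which, given $J$ quantified Boolean formulas, returns their vector of truth values with probability at least $\delta_0$. Then* PSPACE = BPP.

Proof.– Let $\kappa:=\lceil2/\delta_0\rceil$ and $J:=2\kappa^2$. Repeat the algorithm polynomially many times, and keep the answers of frequency at least $\delta_0/2$. This gives a list of at most $\kappa$ vectors, which contains the true one except with exponentially small probability.

To decide a formula $\Phi$, we maintain a tuple of formulas and a list of at most $\kappa$ distinct vectors, each labelled 0 or 1. The invariant is that the true vector is listed, and that its label is the value of $\Phi$. We begin with the tuple $(\Phi)$ and the vectors $0,1$, labelled by themselves.

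In one round, select at most $\kappa^2$ formulas whose coordinates distinguish all the listed vectors. Replace each by the two formulas obtained by fixing its first quantified variable. Compute a list for the new tuple, padded to length $J$. Each new vector implies values for the selected formulas, and these match at most one old vector. It inherits that label, or is discarded if there is no match.

This preserves the invariant and removes one quantifier. When none is left, we evaluate the formulas and read the label. ■

In the two proofs below, a randomized algorithm for the ends of arcs is first amplified. We run it $O(n^2)$ times, and return an output that lies within $2\cdot2^{-n^2}$ of more than half of the outputs. On an arc where it is correct, the result is within $3\cdot2^{-n^2}$ of the end, except with probability $2^{-n^2}$. By (F3), w.h.p. such approximations suffice to decide whether two zeros of a Gaussian system are equal.

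### 6.2 Proof of Theorem 3.

In this proof we exchange the letters, so that the tracker starts at $f$ and ends at $g$. Let $\mathcal A$ be the set of pairs $(f,g)$ on which it is complete, and put $T:=\lceil4/\delta\rceil$. We verify the hypothesis of Lemma 20 with $\delta_0=T^{-2}$. Here the terms $o(1)$ may depend on $\delta$ and $J$.

Given $J$ formulas, apply Lemma 11 and Proposition 12 to get a model $G$. Choose $n$ large and polynomial in the length of the input, and enlarge $R$ to an integer, so that the first two conditions in (1) hold. Put $\tau_0:=R^{-2C}$. W.h.p. a Gaussian $g$ has $1\le\|g\|\le n^d$. In that case $j\tau_0g$ satisfies the third condition for $1\le j\le T$.

We need the tracker to be complete on two nearby segments at once. For independent Gaussian $f,g$, let $\mathcal A_j$ be the event $(f+j\tau_0g,g)\in\mathcal A$. For $j\le T$, the shear $(f,g)\mapsto(f+j\tau_0g,g)$ changes the Gaussian law by $o(1)$ in total variation. Hence

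$$\Pr[\mathcal A_j]\ge\delta-o(1),\qquad\Pr[\mathcal A_i\cap\mathcal A_j]=\Pr[\mathcal A_0\cap\mathcal A_{j-i}]+o(1)\quad(i<j).$$

Let $X$ count the events among $\mathcal A_1,\dots,\mathcal A_T$ that occur. Then $\mathbb EX\ge3$, so $\mathbb E\binom X2\ge\mathbb EX-1\ge2$. It follows that

$$\frac1T\sum_{j=1}^T\Pr[\mathcal A_0\cap\mathcal A_j]\ge\frac2{T^2}-o(1).\tag{10}$$

Consider the following procedure.

*Input:* formulas $\Phi_1,\dots,\Phi_J$.

- Choose a Gaussian $g$ and a uniform $j\in\{1,\dots,T\}$. Put $\tau:=j\tau_0$, and choose $f\sim\mathbf P_{G,\tau g}$.
- Run the tracker from $f$ to $g$, starting at $\iota\big(0,y^0(a(0))\big)$.
- For each $\epsilon\in\{0,1\}^J$, run it from $f+\tau g$ to $g$, starting at $\iota\big(1,y^1(a(\epsilon))\big)$.

*Output:* a vector $\epsilon$ whose run ends at the same zero of $g$ as the first run, or *failure* if there is none.

The tracker reads only polynomially many digits. So, drawing $g$ to polynomial precision and using Lemma 19, the procedure can be carried out in polynomial time, up to an event of probability $o(1)$.

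By Theorem 9 and (10), with probability at least $2T^{-2}-o(1)$ the system $f$ contains $G$ in the direction $\tau g$, and the tracker is complete on both segments. Up to positive scalars, the second segment is the final part of the first. By Proposition 12 and Lemma 11, the arc through $\iota(0,y^0(a(0)))$ passes, at the system $f+\tau g$, through $\iota(1,y^1(a(\epsilon^*)))$. The other starting points are different zeros of $f+\tau g$. They lie on different arcs, and so they end at different zeros of $g$.

Thus the output is $\epsilon^*$ with probability at least $T^{-2}$. This bound does not depend on $J$, and Lemma 20 finishes the proof. ■

### 6.3 Proof of Theorem 5.

Given one formula $\Phi$, build $G$ and choose $n,R$ as above, with $J=1$. Choose a power of two $\tau$ such that $\tau g$ satisfies (1). The protocol is as follows.

- Arthur sends the random bits that produce $f\sim\mathbf P_{G,\tau g}$, together with those used by the amplified algorithm.
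- Merlin answers with an index $j\le\mathcal D$.
- Arthur runs the algorithm on $(f,j)$ and on $(f+\tau g,j)$. He accepts if the outputs approximate $\iota\big(0,y^0(a(0))\big)$ and $\iota\big(1,y^1(a(1))\big)$, respectively.

By Lemma 19, Arthur works in polynomial time. Each of $f$ and $f+\tau g$ has a law within $o(1)$ of the Gaussian law, and $\mathcal D\,2^{-n^2}=o(1)$. So with probability at least $4/5-o(1)$ over Arthur's message, all of the following hold: $f$ contains $G$ in the direction $\tau g$, both systems satisfy (F3), and the algorithm answers correctly on both systems for every $j$.

In that case exactly one index passes the first test, namely that of the arc ending at $\iota(0,y^0(a(0)))$. Up to positive scalars, the segment from $g$ to $f+\tau g$ is an initial part of the segment from $g$ to $f$. So for this index the second output approximates $\iota(1,y^1(a(\epsilon^*)))$, where $\epsilon^*$ is the value of $\Phi$. Merlin can therefore make Arthur accept if and only if $\Phi$ is true. Hence PSPACE $\subseteq$ AM. ■
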